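\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\be}{\boldsymbol{e}}

\title{The order of stationarity of cyclical processes\\ whose phase shift is a linear filter of IID shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies the cycle $y_t=(a+A_t)\sin[\lambda(t+\psi+P_t)]$. Lenart (2024) showed that it is stationary up to order $m$ when $A_t$ is, provided that $P_t$ is a Gaussian ARIMA$(p,1,q)$ process independent of $A_t$. We let $P_t$ be any causal linear filter of any non-degenerate IID shocks, started in the remote past, and let the amplitude depend on the shocks in a stationary way. We determine the largest order up to which $y_t$ and its cosine companion are jointly stationary for all such amplitudes. Under an additional condition on the shocks, the same order is sharp for $y_t$ alone (for generic $\psi$), and both the order and the moments are given by explicit formulae involving one integer polynomial. For zero-mean shocks with finite variance, the condition holds for every filter under Cram\'er's condition, and for ARMA filters with arbitrary roots unless the shocks are purely atomic. In the latter setting, with $\lambda/\pi$ irrational, stationarity up to every order is guaranteed if and only if the autoregressive polynomial vanishes at $1$ or at a transcendental point of the closed unit disc. Every finite order occurs for some Gaussian AR(1) phase shift.
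\end{abstract}

\section{Introduction}

To free the amplitude of a stochastic cycle from the restrictions of Gaussian models, \citet{L} introduced the process
\begin{equation}\label{model}
y_t=(a+A_t)\sin[\lambda(t+\psi+P_t)],\qquad \lambda\in(0,\pi],\quad \psi\in\R .
\end{equation}
The main result of that paper (Theorem 4.2) assumes that $A_t$ is stationary up to order $m$ and that $P_t$ is an independent Gaussian ARIMA$(p,1,q)$ process. It concludes that $y_t$ has zero mean and is stationary up to order $m$, and it gives the moments. A stationary Gaussian $P_t$ leads instead to almost periodic moments (Theorem 4.1 there). Thus a non-stationary phase shift can produce a stationary cycle. We ask which kinds of non-stationarity do so, and up to which order.

Throughout, a scalar or vector series is called \emph{stationary up to order $m$} if its mixed moments of orders $s\le m$ exist and are unchanged by a common shift of the time indices. We write $R_t=a+A_t$ and $\T=\R/2\pi\Z$. The backshift operator is $L$, and sequences $(b_k)_{k\ge0}$ are identified with formal power series $\sum_k b_kz^k$.

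\subsection{Results review}

The closest later result known to us is Theorem 2.1 of \citet{LKW}. It allows several frequencies and an autoregressive amplitude driven by the same shocks as the phase shift. It gives stationarity up to order two when $P_t$ is a Gaussian random walk.

The underlying mechanism is much older. A series of independent variables on the circle either converges after centring or loses its first Fourier coefficient. This goes back to \citet{Levy}, and \citet{Yor} used it to classify the solutions of Tsirelson's equation $\theta_t=\theta_{t-1}+\xi_t$ on $\T$. Our Lemma \ref{dich} is a form of this dichotomy, and for a random walk phase shift Theorem \ref{general} is close to Yor's analysis. One-step recursions on more general groups are treated by \citet{AUY}, \citet{Raja} and \citet{EG}, and the lifting of ergodic properties to group extensions by \citet{Thomas}. Describing processes on $\T$ through ideals of integer polynomials is standard in algebraic dynamics \citep{Schmidt}. As far as we know, the order of stationarity of (\ref{model}) has not been determined for general filters, which need not obey any finite recursion.

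\subsection{The meaning of a non-stationary phase shift}\label{meaning}

The proof in \citet{L} uses a phase shift indexed by $\Z$ whose future shocks are independent of its past. A real-valued integrated process cannot have this property, since its characteristic function would vanish off the origin. Only $\lambda P_t$ modulo $2\pi$ enters (\ref{model}), however, and this can be defined by starting the process in the remote past.

Let $\{\epsilon_t:t\in\Z\}$ be non-degenerate IID real shocks with characteristic function $\varphi$. Let $C(z)=\sum_{k\ge0}c_kz^k$ be any real power series, with no growth restriction. Put
\begin{equation}\label{start}
P^{(n)}_t=\sum_{u=-n}^{t}c_{t-u}\epsilon_u,\qquad
\theta^{(n)}_t=\lambda\big(t+\psi+P_t^{(n)}\big)\bmod 2\pi ,
\end{equation}
where empty sums are zero. The amplitude $\{R_t\}$ is defined on the same probability space. Since $\T^{\Z}$ is compact, the laws of $(R,\epsilon,\theta^{(n)})$ are tight. A \emph{cycle} is a process
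\[
y_t=R_t\sin\theta_t,\qquad\text{with companion}\quad y_t^*=R_t\cos\theta_t,
\]
where the law of $(R,\epsilon,\theta)$ is a weak limit point of these laws as $n\to\infty$. Remark \ref{source} checks that this agrees with the two-sided model in the ARIMA$(p,1,q)$ case.

\subsection{Main contribution}

We remove the Gaussianity, the ARIMA$(p,1,q)$ form and the independence of the amplitude, and we replace the sufficient condition by an exact one. Theorem \ref{general} identifies a number $m^*$ such that $[y_t\ y_t^*]$ is stationary up to order $m$ for all cycles and all admissible amplitudes if and only if $m<m^*$.

Usually $m^*$ has an arithmetic description. Let $D$ be the smallest polynomial \emph{with integer coefficients} that differences the phase shift into a convergent moving average. Under Assumption \ref{N}, which always holds for zero-mean Gaussian shocks, $m^*$ is the least sum of absolute values of the coefficients of a multiple $Q$ of $D$ with $\lambda Q(1)\notin2\pi\Z$. The threshold is then sharp for $y_t$ itself (Theorem \ref{main}). For Gaussian linear phase shifts, Theorems 4.1 and 4.2 of \citet{L} correspond to $D=1$ and $D=1-z$.

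\subsection{Article structure}

Section 2 states the general results. Section 3 evaluates them for ARMA filters with arbitrary roots, for fractional integration of any order, and for discrete shocks. The theorems are proved in the Appendix.

\section{Theoretical results}

\subsection{Single-frequency case}

\begin{assumption}\label{amp}
We have $E|R_t|^m<\infty$ for all $t$. For all $s\le m$, all integers $\tau_1,\dots,\tau_s$ and all bounded measurable $h$, the expectation
\[
E\big[R_{t-\tau_1}\cdots R_{t-\tau_s}\,h\big((\epsilon_{t+u})_{u\in\Z}\big)\big]
\]
does not depend on $t$.
\end{assumption}

We call such an amplitude \emph{admissible of order $m$}. This covers every amplitude that is stationary up to order $m$ and independent of the shocks. It also covers every amplitude with a finite $m$th moment that is jointly strictly stationary with them.

For $Q=\sum_kQ_kz^k\in\Z[z]$ let $\|Q\|=\sum_k|Q_k|$, and put
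\[
\nu(u)=\big(1-|\varphi(u)|^2\big)^{1/2}.
\]

\begin{definition}
A real sequence $b$ is \emph{resonant} if $\sum_k\nu(b_k)^2<\infty$. A polynomial $Q\in\Z[z]$ is called resonant if the sequence $\lambda QC$ is resonant. It is called \emph{drifting} if it is resonant and
\[
e^{i\lambda Q(1)}\varphi\big(\lambda(QC)_k\big)\ \text{ does not tend to $1$ as }k\to\infty .
\]
We set $m^*=\min\{\|Q\|:Q\text{ is drifting}\}$, with $\min\emptyset=\infty$.
\end{definition}

\begin{theorem}\label{general}
Let $C$, $\lambda$, $\psi$ and the non-degenerate law of the shocks be arbitrary.
\begin{itemize}
\item[i)] If $1\le m<m^*$ and the amplitude is admissible of order $m$, then $[y_t\ y^*_t]$ is stationary up to order $m$ for every cycle. Its mean is zero if the polynomial $1$ is not resonant.
\item[ii)] If $m^*=\infty$ and $(R_t,\epsilon_t)$ is strictly stationary, then so is $(R_t,\epsilon_t,\theta_t)$.
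\item[iii)] If $m^*<\infty$, there are a $\{0,1\}$-valued amplitude, jointly strictly stationary with the shocks, and a cycle with this amplitude for which $[y_t\ y_t^*]$ is not stationary up to order $m^*$.
\end{itemize}
\end{theorem}

\subsection{The differencing polynomial and the moments}

Let $\mathcal L$ be the real vector space of sequences $b$ for which $\sum_kb_k\epsilon_{-k}$ converges almost surely. We have $b\in\mathcal L$ if and only if $zb\in\mathcal L$, so $\{Q\in\mathbb Q[z]:QC\in\mathcal L\}$ is an ideal of $\mathbb Q[z]$. By Gauss's lemma,
\[
\{Q\in\Z[z]:QC\in\mathcal L\}=D\,\Z[z],
\]
where either $D=0$, or $D$ has coprime integer coefficients and $D(0)>0$. We call $D$ the \emph{differencing polynomial}. For $D\mid Q$ (which means $Q=0$ if $D=0$) we write
\[
S_t(Q)=\sum_{k\ge0}(QC)_k\,\epsilon_{t-k}.
\]
This stationary process plays the role of $Q(L)P_t$. Every multiple of $D$ is resonant (Lemma \ref{basic}), and we now assume the converse.

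\begin{assumption}\label{N}
Every resonant polynomial is a multiple of $D$.
\end{assumption}

For lags $\tau_1,\dots,\tau_s\ge0$ and signs $\be\in\{-1,1\}^s$, let $Q_{\be}=\sum_{j=1}^se_jz^{\tau_j}$.

\begin{theorem}\label{main}
Under Assumption \ref{N}, the laws of $(R,\epsilon,\theta^{(n)})$ converge, and the following statements hold.
\begin{itemize}
\item[i)] If the amplitude is admissible of order $m$ and $s\le m$, then
\begin{equation}\label{moments}
E\prod_{j=1}^sy_{t-\tau_j}=\frac1{(2i)^s}\sum_{\be:\,D\mid Q_{\be}}
\Big(\prod_{j=1}^se_j\Big)e^{i\lambda\sum_je_j(t-\tau_j+\psi)}\,
E\Big[e^{i\lambda S_0(Q_{\be})}\prod_{j=1}^sR_{-\tau_j}\Big].
\end{equation}
For an amplitude independent of the shocks, the last expectation equals
$E(\prod_jR_{-\tau_j})\prod_{k\ge0}\varphi(\lambda(Q_{\be}C)_k)$.
\item[ii)] We have
\begin{equation}\label{order}
m^*=\min\big\{\|Q\|:\ D\mid Q,\ \ \lambda Q(1)\notin2\pi\Z\big\}.
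\end{equation}
In particular, $m^*=\infty$ if $\lambda D(1)\in2\pi\Z$, and $m^*\le\|D\|$ otherwise.
\item[iii)] Let $m\ge1$. The series $\{y_t\}$ has zero mean and is stationary up to order $m$, for every $\psi$ and every amplitude admissible of order $m$, if and only if $m<m^*$.
\item[iv)] Let $m^*<\infty$. For the amplitude of Theorem \ref{general} iii) and all $\psi$ outside a discrete set, $\{y_t\}$ is not stationary up to order $m^*$. If $\varphi$ has no zeros, the same holds for every positive amplitude that is admissible of order $m^*$ and independent of the shocks.
\item[v)] If $m^*=\infty$, then $(\epsilon_t,\theta_t)$ is mixing in the sense of ergodic theory.
\end{itemize}
\end{theorem}

Formula (\ref{moments}) shows that the moments are always almost periodic in $t$. Part v) makes $y_t$ ergodic when, for example, the amplitude is a stationary function of the shocks.

\begin{remark}\label{source}
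Consider a Gaussian ARIMA$(p,1,q)$ phase shift, so that $c_k\to c_\infty\ne0$ geometrically. Then $D=1-z$ and Assumption \ref{N} holds. The condition $D\mid Q_{\be}$ reads $\sum_je_j=0$, and for an independent amplitude (\ref{moments}) is the formula of \citet[Theorem 4.2]{L}.

The remote start does not restrict that model. Let $\theta$ be any $\T$-valued process on $\Z$ with $\theta_t-\theta_{t-1}=\lambda(1+S_t(1-z))$, such that for each $r$ the shocks after time $r$ are independent of $(\theta_r,\epsilon_r,\epsilon_{r-1},\dots)$. If $Q(1)=0$, the recursion determines $Q(L)\theta_t$ from the shocks. If $Q(1)\ne0$ and $H$ is a function of $(\epsilon_u)_{u\ge t-N}$ with $|H|\le1$, integrating out the shocks with $r<u<t-N$ gives, for all sufficiently negative $r$,
\[
\big|E[He^{iQ(L)\theta_t}]\big|\le\prod_{N<k<t-r}|\varphi(\lambda(QC)_k)| .
\]
The right side tends to $0$ as $r\to-\infty$. Hence the conditional Fourier coefficients of $\theta$ given the shocks are those in (\ref{cond}) below, and $(\epsilon,\theta)$ has the same law as our limit.
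\end{remark}

\subsection{The role of the shock distribution}

The next result shows that Assumption \ref{N} rarely fails. Recall that the shocks are \emph{lattice with span $h$} if $h$ is the largest number such that they are concentrated on some $x_0+h\Z$.

\begin{theorem}\label{univ}
Let the shocks have zero mean and finite positive variance. Then $\mathcal L=\ell^2$, so that $D$ depends on $C$ only. Moreover:
\begin{itemize}
\item[i)] If $\limsup_{|u|\to\infty}|\varphi(u)|<1$ (Cram\'er's condition), then Assumption \ref{N} holds for all $C$ and $\lambda$.
\item[ii)] For any given $C$ and shock law, it holds for almost every $\lambda$.
\item[iii)] Suppose that $(BC)_k\to0$ for some $B\in\ell^2$ with $B_0=1$. Then it holds for all but countably many $\lambda$, and for all $\lambda$ if the shock law is not purely atomic.
\item[iv)] Suppose that $D=(1-z)^j$ with $j\ge1$. Then it fails if and only if the shocks are lattice with some span $h$, and the coefficients of $(1-z)^{j-1}C$ have the form $c_\infty+\delta_k$ with $\delta\in\ell^2$ and $\lambda hc_\infty\in\pi\mathbb Q$.
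\end{itemize}
\end{theorem}

Finite variance is not needed for Theorem \ref{main}. If $\varphi(u)=e^{-|u|^\alpha}$ with $0<\alpha<2$, then both $\mathcal L$ and the set of resonant sequences equal $\ell^\alpha$, so Assumption \ref{N} holds for all $C$ and $\lambda$.

\subsection{Multi-frequency case}

For frequencies $\lambda_1,\dots,\lambda_K$ and constants $\psi_1,\dots,\psi_K$, let
\[
\theta^{(n)}_{j,t}=\lambda_j(t+\psi_j+P^{(n)}_t)\bmod2\pi .
\]

\begin{theorem}\label{multi}
Let the shocks have zero mean and finite variance and satisfy Cram\'er's condition. Suppose that $WC\notin\ell^2$ for every real polynomial $W$ with $W(1)\neq0$. If $(R_t,\epsilon_t)$ is strictly stationary, then $(R,\epsilon,\theta_1^{(n)},\dots,\theta_K^{(n)})$ converges in law to a strictly stationary process.
\end{theorem}

Consequently $R_{t-1}\sum_jq_j\sin\theta_{j,t-1}+\epsilon_t$ is strictly stationary for any constants $q_j$. For Gaussian shocks, $C=1/(1-z)$ and an autoregressive amplitude, this is the process whose second-order stationarity was shown by \citet{LKW}.

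\section{Review of common phase shift processes}

In this section the shocks have zero mean and variance $\sigma^2\in(0,\infty)$, and $\Phi,\Theta$ are coprime real polynomials with $\Phi(0)=1$.

\subsection{ARMA filters with arbitrary roots}

We call a zero of $\Phi$ \emph{unstable} if it lies in the closed unit disc.

\begin{theorem}\label{arma}
Let $C=\Theta/\Phi$, and suppose that the shock law is not purely atomic. Then Assumption \ref{N} holds. If some unstable zero equals $1$ or is transcendental, then $m^*=\infty$. If $\lambda/\pi$ is irrational, then also:
\begin{itemize}
\item[i)] $m^*<\infty$ in all other cases;
\item[ii)] if the only unstable zero is a simple zero $v/u\ne1$, with $u,v$ coprime integers, then $m^*=|u|+|v|$;
\item[iii)] if the unstable zeros are $e^{\pm2\pi i/N}$ with $N\ge3$, both simple, then $m^*$ is the least prime factor of $N$.
\end{itemize}
\end{theorem}

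\begin{example}
Take Gaussian shocks, a constant positive amplitude, $\lambda/\pi$ irrational, and $\psi$ outside the discrete set of Theorem \ref{main} iv). For each integer $m\ge1$, the recursion $P_t=-mP_{t-1}+\epsilon_t$ gives a cycle that is stationary up to order $m$ but not $m+1$. The recursion $P_t=2\cos(2\pi/7)P_{t-1}-P_{t-2}+\epsilon_t$, with unit roots at the weekly frequency of daily data, gives a cycle that is stationary up to order six but not seven.
\end{example}

A transcendental unstable zero gives $D=0$. By (\ref{cond}), the $\theta_t$ are then independent and uniform, so no cyclical behaviour remains.

\subsection{ARIMA and ARFIMA filters}

We next allow any real order of integration $d$ \citep[see][]{Hosking}.

\begin{theorem}\label{frac}
Let $C=(1-z)^{-d}\Theta/\Phi$, where $\Phi$ has no unstable zeros and $\Theta(1)\neq0$. If $d$ is a positive integer, suppose that the shocks are not lattice. Then Assumption \ref{N} holds, $m^*=1$ for $d<1/2$, and $m^*=\infty$ for $d\ge1/2$. For an amplitude admissible of order two and $\tau\ge1$,
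\begin{equation}\label{acf}
E(y_ty_{t-\tau})=
\begin{cases}
\frac12E\big[R_0R_{-\tau}\cos\big(\lambda\tau+\lambda S_0(1-z^\tau)\big)\big],&1/2\le d<3/2,\\[2pt]
0,&d\ge3/2 .
\end{cases}
\end{equation}
\end{theorem}

The lack of correlation for $d\ge3/2$ is akin to the pairwise independent sequences on the circle of \citet{Joffe}.

\begin{example}
With Gaussian shocks, an independent amplitude and $d=1$, the autocovariance decays geometrically, because the variance of $S_0(1-z^\tau)$ grows linearly. The boundary case $C=(1-z)^{-1/2}$ is different. Parseval's formula and the identity $\sin^2(\tau x)/\sin x=\sum_{k=1}^\tau\sin((2k-1)x)$ give
\[
\operatorname{Var}S_0(1-z^\tau)=\frac{2\sigma^2}{\pi}\int_0^\pi\frac{\sin^2(\tau\omega/2)}{\sin(\omega/2)}\,d\omega=\frac{4\sigma^2}\pi\sum_{k=1}^\tau\frac1{2k-1}.
\]
For Gaussian shocks and $R_t\equiv a$ we obtain
\[
E(y_ty_{t-\tau})=\frac{a^2}2\exp\Big(-\frac{2\lambda^2\sigma^2}{\pi}\sum_{k=1}^\tau\frac1{2k-1}\Big)\cos\lambda\tau .
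\]
The envelope is of order $\tau^{-\lambda^2\sigma^2/\pi}$, so the phase shift alone can generate cyclical long memory.
\end{example}

\subsection{Discrete shocks}

\begin{example}
Take an ARIMA$(p,1,q)$ filter with $c_k\to c_\infty\neq0$, and shocks on $x_0+h\Z$ with span $h$. Since $(QC)_k\to Q(1)c_\infty$ geometrically, $Q$ is resonant if and only if $\lambda hc_\infty Q(1)\in2\pi\Z$. In that case
\[
e^{i\lambda Q(1)}\varphi(\lambda(QC)_k)\to e^{i\lambda Q(1)(1+x_0c_\infty)} .
\]
Let $r$ be the least positive integer with $\lambda hc_\infty r\in2\pi\Z$. If $r$ exists and $\lambda r(1+x_0c_\infty)\notin2\pi\Z$, then $m^*=r$, attained at the constant polynomial $r$. Otherwise $m^*=\infty$. Together with Theorem \ref{frac}, this determines $m^*$ for ARIMA$(p,1,q)$ phase shifts with all zero-mean shock laws of finite positive variance.
\end{example}

\begin{example}
A Pisot number is a real algebraic integer $\rho>1$ whose other conjugates have modulus less than one. For such $\rho$ we have $\sum_k\sin^2(\pi\rho^k)<\infty$. Conversely, Pisot's theorem says that if $\rho>1$ and $\sum_k\sin^2(\pi x\rho^k)<\infty$ for some $x\neq0$, then $\rho$ is a Pisot number \citep[Chapter I]{Salem}.

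Let $C=1/(1-\rho z)$ with $\rho>1$, so that $(QC)_k=Q(1/\rho)\rho^k$ for large $k$. If $\rho$ is not a Pisot number, Lemma \ref{basic} iii) shows that every resonant $Q$ has $Q(1/\rho)=0$. Assumption \ref{N} then holds for all shock laws and all $\lambda$. If $\rho$ is a Pisot number, it fails for symmetric shocks $\pm\pi/\lambda$, since the polynomial $1$ is resonant while $C\notin\ell^2$.
\end{example}

\section*{Appendix}

We begin with two lemmas. Put $\tilde\epsilon=\epsilon_0-\epsilon_1$ and, for a real sequence $b$,
\[
G(b)=\Big\{x\in\R:\sum_k(1-\cos xb_k)<\infty\Big\}.
\]

\begin{lemma}\label{basic}
\begin{itemize}
\item[i)] The function $\nu$ is even, continuous and subadditive. Its zero set is $(2\pi/h)\Z$ for lattice shocks with span $h$, and $\{0\}$ otherwise. The resonant polynomials form an ideal of $\Z[z]$.
\item[ii)] Every $b\in\mathcal L$ is resonant and tends to zero.
\item[iii)] If $\lambda b$ is resonant, then $\lambda\tilde\epsilon\in G(b)$ almost surely.
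\end{itemize}
\end{lemma}

\begin{proof}
We have $\nu(u)^2=E(1-\cos u\tilde\epsilon)=\frac12E|e^{iu\tilde\epsilon}-1|^2$. The first expression gives iii), and the second gives subadditivity. The description of the set $\{|\varphi|=1\}$ is standard. By subadditivity the resonant sequences form a group. This group is stable under multiplication by $z$, which proves i).

If $b\in\mathcal L$, then $b_k\epsilon_{-k}\to0$ almost surely, so $b_k\to0$. Also
\[
\prod_{k>N}|\varphi(b_k)|=\Big|E\exp\Big(i\sum_{k>N}b_k\epsilon_{-k}\Big)\Big|\to1\qquad(N\to\infty).
\]
Some tail product is therefore positive, and $b$ is resonant.
\end{proof}

\begin{lemma}\label{dich}
Let $b$ be a real sequence and $Z_n=\exp(i\sum_{k=0}^nb_k\epsilon_{-k})$.
\begin{itemize}
\item[i)] If $b$ is not resonant, then $E(HZ_n)\to0$ for every integrable $H$.
\item[ii)] If $b$ is resonant, then $Z_{n+1}-\varphi(b_{n+1})Z_n\to0$ in probability. Moreover, there are constants $\beta_n$ and a function $g$ of the shocks, all of modulus one, such that $Z_n-\beta_ng\to0$ almost surely.
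\end{itemize}
\end{lemma}

\begin{proof}
For i), replace $H$ by $E(H\mid\epsilon)$. By approximation in $L^1$ we may assume that $H$ depends only on $(\epsilon_u)_{u\ge-N}$. Independence then gives
\[
|E(HZ_n)|\le E|H|\prod_{N<k\le n}|\varphi(b_k)|\to0 .
\]
For ii), note first that $E|Z_{n+1}-\varphi(b_{n+1})Z_n|^2=\nu(b_{n+1})^2\to0$. Choose $N$ with $\varphi(b_k)\neq0$ for $k>N$, and put $\Pi_n=\prod_{N<k\le n}\varphi(b_k)$. Then $|\Pi_n|$ decreases to a positive limit. Hence $(Z_n/\Pi_n)_{n\ge N}$ is a bounded martingale and converges almost surely. Take $\beta_n=\Pi_n/|\Pi_n|$ and $g=\lim Z_n/\beta_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Fix $Q\in\Z[z]$, put $b=\lambda QC$, and let $Z_n$ be as in Lemma \ref{dich}. By (\ref{start}),
\begin{equation}\label{char}
Q(L)\theta^{(n)}_t=\lambda\big[Q(1)(t+\psi)-Q'(1)\big]+\sum_{k=0}^{n+t}b_k\epsilon_{t-k}\pmod{2\pi}.
\end{equation}
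Let $H_t=\prod_{j\le s}R_{t-\tau_j}$ with $s\le m$, and define
\[
M_n(t)=E\big[H_te^{iQ(L)\theta_t^{(n)}}\big],\qquad M(t)=E\big[H_te^{iQ(L)\theta_t}\big].
\]
Along the subsequence defining the cycle, $M_n(t)\to M(t)$. Indeed, the law of $(R,\epsilon)$ does not depend on $n$, and $H_t$ can be approximated in $L^1$ by bounded continuous functions of $(R,\epsilon)$. Assumption \ref{amp} and (\ref{char}) give
\begin{equation}\label{Mn}
M_n(t)=e^{i\lambda[Q(1)(t+\psi)-Q'(1)]}\,E(H_0Z_{n+t}).
\end{equation}

\textit{Step 1: parts i) and ii).} If $Q$ is not resonant, then $M(t)=0$ by Lemma \ref{dich} i). If $Q$ is resonant, Lemma \ref{dich} ii) and dominated convergence give
\begin{equation}\label{step}
M_n(t+1)=e^{i\lambda Q(1)}\varphi(b_{n+t+1})M_n(t)+o(1).
\end{equation}
So $M(t)$ is constant in $t$ unless $Q$ is drifting.

Since $y^*_t\pm iy_t=R_te^{\pm i\theta_t}$, the mixed moments of $[y\ y^*]$ at times $t-\tau_1,\dots,t-\tau_s$ are linear combinations of the quantities $M(t)$ with $Q=Q_{\be}$, and conversely. As $\|Q_{\be}\|\le s<m^*$, no $Q_{\be}$ is drifting. This proves stationarity, and $Q=\pm1$ gives the statement on the mean.

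For ii), repeat the argument with $H_t$ any bounded measurable function of $(R_{t+u},\epsilon_{t+u})_{u\in\Z}$. The resulting expectations determine the joint law, because every character of $\T^\Z$ has the form $e^{iQ(L)\theta_t}$.

\textit{Step 2: part iii).} Let $Q$ be drifting with $\|Q\|=m^*=s$. List each lag $k$ exactly $|Q_k|$ times and give it the sign of $Q_k$. This defines lags $\tau_j$ and signs $\be^0$ with $Q=Q_{\be^0}$. Take $g$ from Lemma \ref{dich} ii), and an arc of length less than $\pi$ that contains $g$ with positive probability. Let $I_0$ be the indicator of this event, so that $E(I_0g)\ne0$. Let $I_t$ be the same function of $(\epsilon_{t+u})_{u\in\Z}$.

Put $F=\{-k:Q_k\ne0\}$ and fix $t_0\in F$. Take a prime $N>\deg Q+1$, and let $U$ be uniform on $\Z/N\Z$ and independent of the shocks. Define
\[
R_t=\begin{cases}
I_{t-t_0},&t-U\equiv t_0\pmod N,\\
1,&t-U\in F\setminus\{t_0\}\pmod N,\\
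0,&\text{otherwise.}
\end{cases}
\]
Then $(R_t,\epsilon_t)$ is strictly stationary. The product $H_0=\prod_{t\in F}R_t$ vanishes unless $F-U=F$ modulo $N$. This forces $U=0$, since $N$ is prime and $F$ is a non-empty proper subset of $\Z/N\Z$. Thus $H_0=I_0\mathbf 1_{\{U=0\}}$, and (\ref{Mn}) gives
\begin{equation}\label{nonzero}
|M_n(0)|\to|E(I_0g)|/N>0 .
\end{equation}
Choose a subsequence along which the laws converge and $e^{i\lambda Q(1)}\varphi(b_{n+1})\to w\neq1$. For the resulting cycle, (\ref{step}) yields $M(1)=wM(0)\neq M(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\textit{Step 1: the limit and parts i), ii).} If $D\mid Q$, the sum in (\ref{char}) converges almost surely to $\lambda S_t(Q)$. Otherwise $Q$ is not resonant, and Lemma \ref{dich} i) applies. Hence every limit point satisfies
\begin{equation}\label{cond}
E\big[e^{iQ(L)\theta_t}\mid R,\epsilon\big]=
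\begin{cases}
e^{i\lambda[Q(1)(t+\psi)-Q'(1)+S_t(Q)]},&D\mid Q,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
This determines the limit point, so the laws converge. To get (\ref{moments}), expand each sine into exponentials and use (\ref{cond}) and Assumption \ref{amp}.

For $D\mid Q$ we have $\varphi(\lambda(QC)_k)\to1$ by Lemma \ref{basic} ii), which proves (\ref{order}). The rest of ii) holds because $Q(1)$ is an integer multiple of $D(1)$.

\textit{Step 2: parts iii) and iv).} If $m<m^*$, stationarity follows from Theorem \ref{general}. Moreover $D\neq1$, since otherwise (\ref{order}) and $\lambda\in(0,\pi]$ would give $m^*=1$. So $1$ is not resonant and the mean is zero. The converse in iii) follows from iv), which we now prove.

Take $Q$, $s=m^*$, the lags and $\be^0$ as in Step 2 of the previous proof. Only the terms of (\ref{moments}) with $Q_{\be}$ drifting can depend on $t$. We claim that these are the terms $\be=\pm\be^0$.

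Let $Q_{\be}$ be drifting. Its coefficients satisfy $|(Q_{\be})_k|\le|Q_k|$, and minimality of $\|Q\|$ forces equality for all $k$. Hence $Q^\pm=(Q\pm Q_{\be})/2$ are integer polynomials with disjoint supports and sum $Q$. As $\mathcal L$ is a real vector space, $Q^\pm C\in\mathcal L$, so both are multiples of $D$. Since $\lambda Q(1)\notin2\pi\Z$, one of them is drifting. Its norm is then $m^*$, and the other is zero. Thus $Q_{\be}=\pm Q$, that is, $\be=\pm\be^0$.

These two terms are complex conjugates. The moment (\ref{moments}) therefore equals a quantity independent of $t$ plus
\[
2\operatorname{Re}\big[\kappa e^{i\lambda Q(1)(t+\psi)}\big],\qquad
|\kappa|=2^{-s}\big|E\big[H_0e^{i\lambda S_0(Q)}\big]\big|,
\]
where $\kappa$ does not depend on $t$ or $\psi$. Its values at $t=1$ and $t=0$ differ by
\[
2\operatorname{Re}\big[\kappa(e^{i\lambda Q(1)}-1)e^{i\lambda Q(1)\psi}\big].
\]
If $\kappa\ne0$, this vanishes only for a discrete set of $\psi$. For the amplitude of Theorem \ref{general} iii), $\kappa\neq0$ by (\ref{nonzero}). For a positive independent amplitude,
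$|\kappa|=2^{-s}E(H_0)\prod_k|\varphi(\lambda(QC)_k)|$. This is positive when $\varphi$ has no zeros, because $Q$ is resonant.

\textit{Step 3: part v).} The process $(\epsilon_t,\theta_t)$ is strictly stationary by Theorem \ref{general} ii). The variables $V=He^{iQ(L)\theta_r}$, with $r\in\Z$ and $H$ a function of finitely many shocks bounded by one, span a dense subspace of its $L^2$ space. Let $V$ and $\tilde V$ be two of them, involving only times in $[-N,N]$, with $|r|\le N$. Write $V_t$ for $V$ shifted by $t$. It suffices to show that $E(\tilde VV_t)\to E\tilde V\,EV$.

If $D\mid Q$, the conditional expectation in (\ref{cond}) has modulus one, so $V$ is a function of the shocks. Then $E(\tilde VV_t)=E[E(\tilde V\mid\epsilon)V_t]$, and the claim follows because an IID sequence is mixing.

Otherwise $EV=0$. Replace $\theta$ by $\theta^{(n)}$. The shocks $\epsilon_u$ with $N<u<t-N$ enter $\tilde VV_t$ only through the factors $\exp(i\lambda(QC)_{t+r-u}\epsilon_u)$. Integrating them out and letting $n\to\infty$ gives
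\[
|E(\tilde VV_t)|\le\prod_{r+N<k<t+r-N}|\varphi(\lambda(QC)_k)| .
\]
This tends to zero as $t\to\infty$, since $Q$ is not resonant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{univ}]
Let $\sigma^2$ be the variance, so that $\nu(u)^2\sim\sigma^2u^2$ as $u\to0$. A sequence tending to zero is therefore resonant if and only if it lies in $\ell^2$. Lemma \ref{basic} ii) gives $\mathcal L\subset\ell^2$, and the reverse inclusion is Kolmogorov's convergence criterion. Assumption \ref{N} now says that $\lambda b$ is not resonant for any of the countably many sequences $b=QC\notin\ell^2$.

\textit{Part i).} Under Cram\'er's condition, $\nu$ is bounded away from zero outside each neighbourhood of the origin. Every resonant sequence thus tends to zero and lies in $\ell^2$.

\textit{Part ii).} We show that $G(b)$ is a null set when $b\notin\ell^2$. Otherwise $\sum_k(1-\cos xb_k)$ is bounded on a bounded Borel set $J$ of positive measure. The function $v\mapsto\int_J(1-\cos xv)\,dx$ is continuous, positive for $v\neq0$, and of exact order $v^2$ near zero. By the Riemann--Lebesgue lemma it tends to $|J|$ at infinity. It is therefore at least a positive multiple of $\min(1,v^2)$. Summing over $v=b_k$ gives $b\in\ell^2$, a contradiction.

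By Fubini's theorem, $P(\tilde\epsilon\neq0,\ \lambda\tilde\epsilon\in G(b))=0$ for almost every $\lambda$. Since $P(\tilde\epsilon\ne0)>0$, Lemma \ref{basic} iii) shows that $\lambda b$ is not resonant for such $\lambda$.

\textit{Part iii).} We show that $G(b)$ is countable for $b=QC\notin\ell^2$, adapting Pisot's nearest-integer argument \citep[see][Chapter I]{Salem}. For $x\in G(b)$ write $xb_k=2\pi n_k+\delta_k$ with $n_k\in\Z$ and $-\pi<\delta_k\le\pi$. Then $\delta\in\ell^2$. The convolution of two $\ell^2$ sequences tends to zero, so
\[
2\pi\Big(n_k+\sum_{l=1}^kB_ln_{k-l}\Big)=x(QBC)_k-(B\delta)_k\to0 .
\]
From some index on, $n_k$ is thus the unique integer nearest to $-\sum_{l=1}^kB_ln_{k-l}$. The sequence $(n_k)$ is determined by a finite initial segment, so only countably many such sequences occur. If $x$ and $x'$ give the same one, then $(x-x')b\in\ell^2$, and hence $x=x'$. So $G(b)$ is countable.

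If $\lambda b$ is resonant, Lemma \ref{basic} iii) shows that $\epsilon_0-\epsilon_1$ is concentrated on a countable set. Conditioning on $\epsilon_1$, we see that the shock law is purely atomic. For a purely atomic law, fix an atom $x_1\neq0$ of $\tilde\epsilon$. Resonance then requires $\lambda\in G(b)/x_1$, which is a countable set.

\textit{Part iv).} Suppose that $Q$ is resonant and $D\nmid Q$. Write $Q=(1-z)^l\tilde Q$ with $l<j$, $\tilde Q\in\Z[z]$ and $r=\tilde Q(1)\neq0$. Then $(1-z)^{j-1-l}Q\equiv r(1-z)^{j-1}$ modulo $D$. By Lemma \ref{basic}, the sequence $b=\lambda r(1-z)^{j-1}C$ is resonant. It is not in $\ell^2$, but $(1-z)b$ is, so $b_k-b_{k-1}\to0$.

We claim that $b$ converges. Let $\eta>0$ be so small that $\nu>0$ on $(0,2\eta]$. Since $\nu(b_k-b_{k'})\le\nu(b_k)+\nu(b_{k'})\to0$, we have $|b_k-b_{k'}|\notin[\eta,2\eta]$ for all large $k,k'$. The steps of $b$ are eventually smaller than $\eta$ and cannot cross this gap. Hence $|b_k-b_{k'}|<\eta$ for all large $k,k'$, which proves the claim.

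The limit satisfies $\nu(b_\infty)=0$. Subadditivity gives $\nu(b_k-b_\infty)=\nu(b_k)$, so $(b_k-b_\infty)\in\ell^2$, and consequently $b_\infty\neq0$. The shocks are thus lattice with $hb_\infty\in2\pi\Z$, and we take $c_\infty=b_\infty/(\lambda r)$.

Conversely, under the stated conditions choose an integer $r\ne0$ with $\lambda rhc_\infty\in2\pi\Z$. Then $\nu(\lambda r(c_\infty+\delta_k))=\nu(\lambda r\delta_k)$. So $r(1-z)^{j-1}$ is resonant, and it is not a multiple of $D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{multi}]
Take $Q^{(1)},\dots,Q^{(K)}\in\Z[z]$ and put $W=\sum_j\lambda_jQ^{(j)}$. As in (\ref{char}), there is a constant $w_0$ such that
\[
\sum_{j=1}^KQ^{(j)}(L)\theta_{j,t}^{(n)}=w_0+W(1)t+\sum_{k=0}^{n+t}(WC)_k\epsilon_{t-k}\pmod{2\pi}.
\]
Let $H_t$ be a bounded measurable function of $(R_{t+u},\epsilon_{t+u})_{u\in\Z}$, and consider
\[
E\Big[H_t\exp\Big(i\sum_jQ^{(j)}(L)\theta^{(n)}_{j,t}\Big)\Big].
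\]
If $WC\notin\ell^2$, this sequence is not resonant, by the proof of Theorem \ref{univ} i). The expectation then tends to zero by Lemma \ref{dich}. If $WC\in\ell^2$, then $W(1)=0$ and the expectation tends to $e^{iw_0}E[H_0\exp(i\sum_k(WC)_k\epsilon_{-k})]$. These limits determine every limit point of the joint laws, and they do not depend on $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{arma}]
Assumption \ref{N} follows from Theorem \ref{univ} iii) with $B=\Phi$. A rational function has square-summable coefficients if and only if it has no pole in the closed unit disc. Thus $D\mid Q$ if and only if $Q$ vanishes at every unstable zero with at least its multiplicity. If such a zero is $1$, then $D(1)=0$. If one is transcendental, then $D=0$. In both cases $m^*=\infty$.

Now let $\lambda/\pi$ be irrational, so that the last condition in (\ref{order}) reads $Q(1)\ne0$. In case i), a power of the product of the minimal integer polynomials of the unstable zeros is a multiple of $D$. It does not vanish at $1$, so $m^*<\infty$.

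In case ii), $D=\pm(v-uz)$ and $D(1)\ne0$. A non-zero multiple of $D$ has at least two terms. Its lowest non-zero coefficient is divisible by $v$ and its highest by $u$. Hence $m^*=|u|+|v|$.

In case iii), $D$ is the $N$th cyclotomic polynomial. Let $\zeta=e^{2\pi i/N}$ and let $p$ be the least prime factor of $N$. The polynomial $\sum_{l=0}^{p-1}z^{lN/p}$ vanishes at $\zeta$ and not at $1$, so $m^*\le p$. The reverse bound is a classical fact on vanishing sums of roots of unity \citep[cf.][]{LL}, and we include the short argument. Let $D\mid Q$ and $Q(1)\ne0$. Reduction modulo $z^N-1$ gives a non-zero polynomial of degree less than $N$, with $w\le\|Q\|$ terms and exponents $k_1,\dots,k_w$. It vanishes at the primitive roots $\zeta,\dots,\zeta^{p-1}$. If $w<p$, this contradicts the invertibility of the Vandermonde matrix $(\zeta^{lk_j})_{1\le l,j\le w}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{frac}]
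If $Q$ has a zero of exact order $l\ge0$ at $1$, then $|QC|$ is of exact order $|1-z|^{l-d}$ near $1$ and is bounded elsewhere in the disc. Thus $QC\in\ell^2$ if and only if $d-l<1/2$. It follows that $D=(1-z)^j$ with $j=\max(0,\lfloor d+1/2\rfloor)$.

For $d<1/2$ we have $D=1$, so Assumption \ref{N} is trivial and $m^*=1$. For $d\geq1/2$ we use Theorem \ref{univ} iv), which settles the case of non-lattice shocks. If $d$ is not an integer, then $d-j+1\neq1$. For $c_\infty\ne0$, the modulus of
\[
(1-z)^{j-1}C(z)-\frac{c_\infty}{1-z}
\]
is then of exact order $|1-z|^{-\max(d-j+1,\,1)}$ near $1$, so its coefficients are not in $\ell^2$. The same conclusion for $c_\infty=0$ follows from the form of $D$. Hence Assumption \ref{N} holds, and $m^*=\infty$ because $D(1)=0$.

Finally, apply (\ref{moments}) with the lags $0$ and $\tau$. For $j\ge1$, the polynomials $\pm(1+z^\tau)$ are not multiples of $D$, while $\pm(1-z^\tau)$ are multiples of $D$ exactly when $j=1$. This gives (\ref{acf}).
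\end{proof}

\begin{thebibliography}{99}

\bibitem[Akahori et al.(2008)]{AUY}
Akahori, J., Uenishi, C., and Yano, K. (2008). Stochastic equations on compact groups in discrete negative time. \emph{Probability Theory and Related Fields}, 140:569--593.

\bibitem[Evans and Gordeeva(2011)]{EG}
Evans, S. N. and Gordeeva, T. (2011). Stochastic equations on projective systems of groups. arXiv:1106.2837.

\bibitem[Hosking(1981)]{Hosking}
Hosking, J. R. M. (1981). Fractional differencing. \emph{Biometrika}, 68:165--176.

\bibitem[Joffe(1971)]{Joffe}
Joffe, A. (1971). On a sequence of almost deterministic pairwise independent random variables. \emph{Proceedings of the American Mathematical Society}, 29:381--382.

\bibitem[Lam and Leung(2000)]{LL}
Lam, T. Y. and Leung, K. H. (2000). On vanishing sums of roots of unity. \emph{Journal of Algebra}, 224:91--109.

\bibitem[Lenart(2024)]{L}
Lenart, {\L}. (2024). Properties of stationary cyclical processes. arXiv:2405.08907.

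\bibitem[Lenart et al.(2024)]{LKW}
Lenart, {\L}., Kwiatkowski, {\L}., and Wr\'oblewska, J. (2024). A Bayesian nonlinear stationary model with multiple frequencies for business cycle analysis. arXiv:2406.02321.

\bibitem[L\'evy(1939)]{Levy}
L\'evy, P. (1939). L'addition des variables al\'eatoires d\'efinies sur une circonf\'erence. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 67:1--41.

\bibitem[Raja(2010)]{Raja}
Raja, C. R. E. (2010). A stochastic difference equation with stationary noise on groups. arXiv:1008.0913.

\bibitem[Salem(1963)]{Salem}
Salem, R. (1963). \emph{Algebraic Numbers and Fourier Analysis}. Heath, Boston.

\bibitem[Schmidt(1995)]{Schmidt}
Schmidt, K. (1995). \emph{Dynamical Systems of Algebraic Origin}. Birkh\"auser, Basel.

\bibitem[Thomas(1971)]{Thomas}
Thomas, R. K. (1971). Metric properties of transformations of $G$-spaces. \emph{Transactions of the American Mathematical Society}, 160:103--117.

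\bibitem[Yor(1992)]{Yor}
Yor, M. (1992). Tsirel'son's equation in discrete time. \emph{Probability Theory and Related Fields}, 91:135--152.

\end{thebibliography}

\end{document}
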